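\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}\newcommand{\Pb}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}\newcommand{\cW}{\mathcal W}\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}\newcommand{\cH}{\mathcal H}\newcommand{\cF}{\mathcal F}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bW}{\mathbf W}\newcommand{\bz}{\mathbf z}
\newcommand{\dd}{\mathbf d}\newcommand{\ep}{\varepsilon}\newcommand{\la}{\lambda}
\newcommand{\Law}{\operatorname{Law}}\newcommand{\Val}{\operatorname{Val}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

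\begin{document}
\title{\bf The mean-field limit of Nash equilibria for robust games of quadratic BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We identify the limits of approximate open-loop Nash equilibria of $N$-player games in which
each player evaluates a bounded terminal cost by a quadratic BSDE and guards against an unknown
parameter in a compact set. The coefficients are Lipschitz in the state and in the measure, with
bounds uniform in the control. The volatility may be controlled and degenerate, and the generator
may depend on the joint empirical law of the states, the controls and both components of the BSDEs.
No convexity, monotonicity or uniqueness is assumed. The limits are exactly the limits of
approximate equilibria of a mean-field game with an extraneous Brownian signal.
When the players interact through their states only, a deterministic limit exists.
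Suppose further that the cost is nondecreasing in the BSDE values, and that the generator sees only
the exposure $z$ to the player's own noise and equals $\frac12z^\top Az$ plus a Lipschitz term.
Then the classical mean-field game gives the correct deterministic limits for all such data if and
only if $A$ is not positive definite.

\medskip
\noindent{\bf Key words:} quadratic BSDE, model uncertainty, mean-field game, Nash equilibrium,
convergence problem

\medskip
\noindent{\bf AMS subject classifications.} 91A16, 49N80, 60H10, 93E20

\section{Introduction}

Mean-field games were proposed by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines
\cite{HMC} as a substitute for games with many players. To justify the substitution, one must show
that mean-field equilibria produce approximate Nash equilibria, and that approximate Nash equilibria
have no other limits. For expected costs and open-loop strategies, see Fischer \cite{Fi} and Lacker
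\cite{La16}. The latter proved that the limits are precisely the weak equilibria, whose flow of
measures may be random. We refer to Lacker \cite{La20} for closed-loop strategies, to Djete
\cite{Dj23} for interaction through the controls under ellipticity and separability conditions,
and to Bayraktar and Horikawa \cite{BH} for rates with controlled volatility, obtained from the
adjoint equations.

An expected cost describes neither recursive preferences nor doubt about the model.
Hu and Wang \cite{HW} studied control problems with both features, and Hao, Wen and Zhang \cite{HWZ}
proved a maximum principle for them with quadratic generators and mean-field dynamics.
The first example of \cite{HWZ} is a game of $N$ risk-sensitive agents who do not know the market
regime. It is replaced there, by an appeal to the law of large numbers, with a problem for one agent
and one Brownian motion. Our aim is to find the true limit of such games.
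Example~\ref{ex1} shows that it can differ from the one-agent problem.

Let $B^1,B^2,\dots$ be independent $d$-dimensional Brownian motions and let $\Theta$ be a compact
set of models. Player $i$ chooses a control $v^i$ adapted to $B^1,\dots,B^N$ and not depending on
$\theta$. In the model $\theta$,
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX^i_\theta&=b_\theta(t,X^i_\theta,m_\theta,v^i)\,dt+\sigma_\theta(t,X^i_\theta,m_\theta,v^i)\,dB^i,
\qquad X^i_\theta(0)=x_0,\\
dY^i_\theta&=-f_\theta\Big(t,X^i_\theta,Y^i_\theta,Z^{ii}_\theta,
\Big(\sum_{j\ne i}|Z^{ij}_\theta|^2\Big)^{1/2},m_\theta,v^i\Big)dt+\sum_{j=1}^NZ^{ij}_\theta\cdot dB^j,\\
Y^i_\theta(T)&=\Phi_\theta(X^i_\theta(T),m_\theta(T)),\qquad
m_\theta=\frac1N\sum_{i=1}^N\delta_{(X^i_\theta,\,v^i,\,Y^i_\theta,\,Z^{ii}_\theta)} .
\end{aligned}\right.
\end{equation}
Her cost is $\Gamma(Y^i_\cdot(0))$ for a Lipschitz functional $\Gamma$ on $C(\Theta)$. The main case is
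\[
\Gamma(y)=\sup_{Q\in\mathcal Q}\int_\Theta y_\theta\,Q(d\theta)
\]
for a set $\mathcal Q$ of priors. The generator has quadratic growth in $Z$. The precise conditions
are in Assumption~\ref{A1}. In particular $\Phi$ is bounded, all bounds are uniform in the control,
$b$ and $\sigma$ see only the law of states and controls, and $\Phi$ sees only the law of states.

Several related games have been studied. Risk-sensitive mean-field games go back to Tembine, Zhu and
Ba\c sar \cite{TZB}. Uncertain transition probabilities in discrete time are treated by Langner,
Neufeld and Park \cite{LNP} and by Liang, Zhou, Zhuang and Zou \cite{LZZZ}, who also prove convergence.
Horst, Schmidek and Zhang \cite{HSZ} study games of controls through quadratic BSDE systems with
weak interaction. Delarue and Lavigne \cite{DL} consider entropic uncertainty, with the flow computed
under Nature's measure, and relate their model to two finite games. We know of no earlier description
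of all limits for \eqref{sys}.

Three obstacles have to be overcome.
(i) The cost is not a continuous function of the law of state and control. It depends on the
filtration and, in a nonconvex way, on $Z$, which has no compactness. We therefore take no weak limits
of strategies. We construct a continuum of players, each of whom copies one of the $N$ players and
frequently draws a new one to copy.
(ii) A deviation in the mean-field game uses a noise independent of the flow. No player of the finite
game has such a noise, because the other controls may depend sensitively on every $B^i$.
We run the same construction in the opposite direction and average over the deviating player.
(iii) Since the generator is quadratic, a lottery has a price even when it is resolved arbitrarily
fast, and the price depends on whose noise resolves it. The construction must keep the exposure to
a player's own noise apart from her other exposures.

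The results are as follows, all under Assumption~\ref{A1}.
First, every $\ep$-Nash equilibrium is $\delta_N$-close to an $(\ep+\delta_N)$-equilibrium of a
mean-field game with an extraneous signal, where $\delta_N\to0$ depends only on the data.
Conversely, every $\ep$-equilibrium of that game produces $(\ep+o(1))$-Nash equilibria
(Theorem~\ref{main}). The two games thus have the same limits (Corollary~\ref{limits}).
Neither ellipticity nor separability is needed.
Second, if the interaction is through the states only, approximate Nash equilibria exist and
some limit is deterministic (Theorem~\ref{exist}).
Third, suppose in addition that $\Gamma$ is nondecreasing and that $f$ ignores the exposures $Z^{ij}$,
$j\ne i$, and is $\frac12z^\top Az$ plus a Lipschitz term. Then the classical mean-field game, which has
no signal, gives the deterministic limits for all data exactly when $A$ is not positive definite
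(Theorem~\ref{crit}). As in \cite{IZ1}, limits are described through approximate equilibria.
We do not claim that exact equilibria exist, and we do not treat closed-loop strategies.

The construction draws on known ideas. Mollified Markovian projection comes from Gy\"ongy \cite{Gy}
and was used for mean-field problems in \cite{Dj22,LSZ}; see \cite{Mu} for a related shadowing of
particle systems in mean-field control. Averaging over the deviating player is from \cite{La16,La20}.
Sobolev energy estimates for degenerate stochastic PDEs are classical \cite{Ro}.

Section~\ref{s2} gives two examples and Section~\ref{s3} formulates the games.
Section~\ref{s4} proves the exchange theorem, which is the main step.
Section~\ref{s5} contains the results on equilibria.

\section{Two examples}\label{s2}

In both examples $n=1$, $x_0=0$, $\sigma=0$, $\Theta$ has two points and
$\Gamma(y)=\max_\theta y_\theta$. The states stay in a compact interval, and $\Phi$ is extended
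outside it by truncation.

\begin{example}[the classical limit can be wrong]\label{ex1}
Let $T=2$, $V=[0,1]$, $b=v\mathbf 1_{[1,2]}(t)$ and $f=\frac12z^\top Az$, where $z$ stands for
$Z^{ii}$ and $A$ is symmetric with least eigenvalue $\kappa>0$. For $d=1$ these are the preferences
of \cite[Example 2.1]{HWZ}. Take
\[
\Phi_1(x)=\kappa^{-1}\log\big(1+(e^{\kappa}-1)x\big),\qquad
\Phi_2(x)=\kappa^{-1}\log\big(1+(e^{2\kappa}-1)(1-x)\big).
\]
There is no interaction, so the classical game and the control problem of \cite{HWZ} coincide.
Write $p=\E X(T)$.

If a player sees only her own noise, $e^{\kappa Y_\theta}$ is a supermartingale. As
$e^{\kappa\Phi_\theta}$ is affine, $Y_\theta(0)\ge\Phi_\theta(p)$, with equality for deterministic
controls. Along every minimizing sequence, $p$ therefore tends to the point where $\Phi_1=\Phi_2$, namely
\[
p^*=\frac{e^\kappa+1}{e^\kappa+2}>\frac23 .
\]

Now let $N\ge2$. By concavity, $\Phi_1(x)\ge x$ and $\Phi_2(x)\ge2(1-x)$, with equality at $0$ and $1$.
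Since $f\ge0$, the cost is at least $\max\{p,2(1-p)\}\ge2/3$. The cost $2/3$ is attained by playing
$v=\mathbf 1_G$ on $[1,2]$, where $G$ has probability $2/3$ and is determined by another player's noise
on $[0,1]$; indeed $Z^{ii}=0$ for this control. Hence Nash equilibria exist, and every $\ep$-Nash
equilibrium has $|\E X^i(T)-2/3|\le\ep$ for all $i$. No sequence of approximate equilibria converges
to the classical solution. That lotteries hedge ambiguity was observed by Raiffa \cite{Ra}.
Here the other players supply the lottery free of charge.
\end{example}

\begin{example}[monotonicity does not select a limit]\label{ex2}
Let $T=1$, $V=[-1,1]$, $b=v$, $f=0$, $\Theta=\{-1,1\}$ and
$\Phi_\theta(x,m)=x\bar x+2\theta(x-3\bar x)$, where $\bar x$ is the mean state.
Each $\Phi_\theta$ is monotone in the sense of Lasry and Lions. Against a given flow the cost is
\[
\E[X(T)\bar x]+2\,\big|\E[X(T)-3\bar x]\big| .
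\]
For $\bar x=1$ this is $6-\E X(T)$. So $v\equiv1$ is an equilibrium, and by symmetry so is $v\equiv-1$.
Both are limits of approximate Nash equilibria by Theorem~\ref{main}.

Their equal mixture is not such a limit. Otherwise Corollary~\ref{limits} would give approximate
mean-field equilibria with $\E\bar x^2\to1$ and $\E\bar x\to0$. Their average cost is at least
$\E\bar x^2$. But playing minus the average control of the population gives $X(T)=-\bar x$, at cost
$-\E\bar x^2+8|\E\bar x|\to-1$. Thus the set of limits need not be convex.
\end{example}

\section{Problem formulation}\label{s3}

\subsection{Some estimates for quadratic BSDEs}

We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\xi\|_0=\E[1\wedge|\xi|]$. In this subsection the
filtration is generated by a Brownian motion $\bW$ of any finite dimension and an independent initial
$\sigma$-field. Put $\|H\|_{BMO}^2=\sup_\tau\|\E[\int_\tau^T|H|^2dt\,|\cF_\tau]\|_\infty$.
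If $\|H\|_{BMO}\le M$, the following facts hold with constants depending only on $M$; see \cite{Ka}.
\begin{itemize}
\item Every moment of $\int_0^T|H|^2dt$ is bounded.
\item The exponential $\mathcal E$ of $\int H\cdot d\bW$ is a martingale, and
$\E[(\mathcal E_T/\mathcal E_\tau)^p|\cF_\tau]\le C$ for some $p>1$ and all stopping times $\tau$.
\item $BMO$ integrands remain so under the measure $\mathcal E_T\cdot\Pb$.
\end{itemize}

Let $g$ be a progressive generator with $|g(t,0,0)|\le K$ and
\begin{equation}\label{g}
|g(t,y,\bz)-g(t,y',\bz')|\le K|y-y'|+2K(1+|\bz|+|\bz'|)|\bz-\bz'| .
\end{equation}
By Kobylanski \cite{Ko}, the BSDE with generator $g$ and bounded terminal value has a solution with
$Y$ bounded. We compare it with an approximate solution having \emph{defect} $e$:
\[
dY=-g(t,Y,\bZ)\,dt+\bZ\cdot d\bW,\qquad
d\hat Y=-\big(g(t,\hat Y,\hat\bZ)+e\big)dt+\hat\bZ\cdot d\bW .
\]
Set $\delta Y=Y-\hat Y$ and $\delta\bZ=\bZ-\hat\bZ$. The next lemma is the usual $BMO$ linearization
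(see \cite{BC,DT}) combined with a stopping argument.

\begin{lemma}\label{stab}
Let $|Y|\le K_1$ and let $\tau\le T$ be a stopping time. The constants $C$ and $q\ge2$ below depend
only on $K,K_1,T$, and on $M$ in {\rm(ii)}.
\begin{enumerate}
\item[\rm(i)] If $|\hat Y|\le K_1$ on $[0,\tau]$ and $\int_0^\tau e^-dt\le1$, then
$\|\hat\bZ\mathbf 1_{[0,\tau]}\|_{BMO}\le C$. In particular $\|\bZ\|_{BMO}\le C$.
\item[\rm(ii)] If $|\hat Y|\le K_1$ on $[0,\tau]$ and $\|\hat\bZ\mathbf 1_{[0,\tau]}\|_{BMO}\le M$, then
for deterministic $t\le\tau$,
\[
\Big\|\sup_{[t,\tau]}|\delta Y|+\Big(\int_t^\tau|\delta\bZ|^2\Big)^{1/2}\Big\|_q
\le C\Big\||\delta Y(\tau)|+\int_t^\tau|e|\Big\|_q .
\]
\item[\rm(iii)] In general, with $p_0=\Pb(\sup|\hat Y|>K_1)$,
\begin{align*}
\Big\|\sup|\delta Y|+\Big(\int_0^T|\delta\bZ|^2\Big)^{1/2}\Big\|_0
&\le C\Big(p_0+\Big\||\delta Y(T)|+\int_0^T|e|\Big\|_0\Big)^{1/q},\\
\|\delta Y(0)^+\|_0&\le C\Big(p_0+\Big\||\delta Y(T)|+\int_0^Te^-\Big\|_0\Big)^{1/q}.
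\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $[0,\tau]$ the drift of the bounded process $\exp(-c\hat Y)$ is at least
\[
\exp(-c\hat Y)\big[(c^2/2-cC)|\hat\bZ|^2-cC-ce^-\big].
\]
Choose $c$ large, localize, and take conditional expectations.

(ii) On $[0,\tau]$ write $g(t,Y,\bZ)-g(t,\hat Y,\hat\bZ)=a\,\delta Y+\beta\cdot\delta\bZ$ with
$|a|\le K$ and $\|\beta\|_{BMO}\le C$. Under the Girsanov measure of $\beta$,
\begin{equation}\label{lin}
\delta Y(s)=\E^\beta\Big[\exp\Big(\int_s^\tau a\Big)\delta Y(\tau)
-\int_s^\tau\exp\Big(\int_s^ra\Big)e(r)\,dr\,\Big|\,\cF_s\Big]\quad\text{on }\{s\le\tau\}.
\end{equation}
Let $\eta=|\delta Y(\tau)|+\int_t^\tau|e|$. The reverse H\"older inequality gives
$|\delta Y(s)|\le C\E[\eta^{p'}|\cF_s]^{1/p'}$ for $t\le s\le\tau$, where $p'$ is conjugate to $p$.
For $q>p'\vee2$, Doob's inequality bounds $S=\sup_{[t,\tau]}|\delta Y|$ in $L^q$ by $C\|\eta\|_q$.
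It\^o's formula for $\delta Y^2$ gives
\[
\int_t^\tau|\delta\bZ|^2\le C\Big(S^2+\eta^2+\int_t^\tau\delta Y^2|\beta|^2
+\Big|\int_t^\tau\delta Y\,\delta\bZ\cdot d\bW\Big|\Big).
\]
Bound $\delta Y^2$ by its running maximum and integrate by parts. This shows that
$\E[\int_{\tau'}^\tau\delta Y^2|\beta|^2\,|\cF_{\tau'}]\le C\E[S^2|\cF_{\tau'}]$ for stopping times
$\tau'\in[t,\tau]$. By the Garsia--Neveu lemma, the third term has $L^{q/2}$ norm at most $C\|S\|_q^2$.
The Burkholder--Davis--Gundy and Young inequalities take care of the last term.

(iii) On the initial event $\{|\hat Y(0)|>K_1\}$ replace $(\hat Y,\hat\bZ,e)$ by $(Y,\bZ,0)$.
Let $\tau$ be the first time at which $|\hat Y|>K_1$ or $\int_0^\cdot|e|>1$, capped at $T$.
Then $\Pb(\tau<T)\le p_0+\|\int_0^T|e|\|_0$ and $|\delta Y(\tau)|+\int_0^\tau|e|\le2K_1+1$.
So (i) and (ii) give the first bound. For the second, stop with $e^-$ in place of $|e|$, and use (i)
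and $-e\le e^-$ in \eqref{lin}.
\end{proof}

Part (ii) gives uniqueness. Linearizing around $(0,0)$ in the same way shows that
$|Y|\le K_0:=K(1+T)e^{KT}$ whenever $|Y(T)|\le K$.

\subsection{Players, flows and equilibria}

Let $(\Theta,d_\Theta)$ be a compact metric space and $V$ a Polish space with a bounded complete metric.
Put $E=\R^n\times V\times\R\times\R^d$. For a Polish space $S$, $\cP(S)$ denotes the probability measures
with a first moment, with the $1$-Wasserstein distance $\cW$. For $m\in\cP(E)$, $m^x$ and $m^{xv}$ are
its marginals on $\R^n$ and $\R^n\times V$.

\begin{assumption}\label{A1}
The maps $(b_\theta,\sigma_\theta)(t,x,m,v)$, $f_\theta(t,x,y,z,r,m,v)$ and $\Phi_\theta(x,m)$ are Borel,
where $z\in\R^d$ and $r\ge0$. The maps $b,\sigma$ depend on $m$ only through $m^{xv}$, and $\Phi$ only
through $m^x$. For some $K$:
\begin{enumerate}
\item[(i)] $|b_\theta|+|\sigma_\theta|\le K(1+|x|+\int|x'|\,m^x(dx'))$ and
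$|f_\theta(t,x,0,0,0,m,v)|+|\Phi_\theta|\le K$.
\item[(ii)] $b,\sigma,\Phi$ are $K$-Lipschitz in $(\theta,x,m)$, $f$ is $K$-Lipschitz in $(x,y,m)$, and
$\Gamma:C(\Theta)\to\R$ is $K$-Lipschitz.
\item[(iii)] With $\varpi=1+|z|+|z'|+r+r'$ and the other arguments fixed,
\[
|f_\theta(z,r)-f_{\theta'}(z',r')|\le K\varpi\,(|z-z'|+|r-r'|)+K\varpi^2d_\Theta(\theta,\theta').
\]
\end{enumerate}
\end{assumption}

This assumption is in force throughout. It covers the coefficients of \cite{HWZ} when $\Theta$ and $V$
are compact. Their cost $\sup_Q\int\E[\phi_\theta(X_\theta(T))+\gamma_\theta(Y_\theta(0))]Q(d\theta)$ is
obtained by adding a second copy of $\Theta$ on which $f=0$ and $\Phi=\phi$.
Constants $C$ and $\alpha\in(0,1]$ depend only on the data and may change from line to line.

We work on a product space carrying $B=(B^j)_{j\ge1}$, one more $d$-dimensional Brownian motion $W$,
and a uniform variable $U\in(0,1]$. The $B^j$ are called \emph{blocks}. A player has an own noise $W^o$
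and an external noise $W^e$. There are two kinds of players.
\begin{itemize}
\item The \emph{inner player} $(N,i)$ has $W^o=B^i$ and $W^e=(B^j)_{j\le N,\,j\ne i}$.
\item An \emph{outer player} has $W^o=W$ and $W^e=(B^1,\dots,B^M)$ for some finite $M$.
\end{itemize}
A \emph{strategy} is a $V$-valued process that is progressive for $(W^o,W^e)$.

A \emph{flow} $m=(m_\theta)$ is a family of $\cP(E)$-valued processes, progressive for a common finite
set of blocks, with $m^x_\theta$ continuous in time. Put
\[
\dd(m_\theta,m'_{\theta'})=\E\Big[\int_0^T\cW(m_\theta(t),m'_{\theta'}(t))\,dt
+\cW\big(m^x_\theta(T),m'^{\,x}_{\theta'}(T)\big)\Big],\qquad
\dd(m,m')=\sup_\theta\dd(m_\theta,m'_\theta).
\]
We only consider flows such that, for all $q<\infty$,
\begin{equation}\label{F}
\Big\|\sup_t\int|x|\,dm_\theta(t)+\int_0^T\!\!\int(|y|+|z|)\,dm_\theta(t)\,dt\Big\|_q\le C_q,\qquad
\dd(m_\theta,m_{\theta'})\le Cd_\Theta(\theta,\theta')^\alpha .
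\end{equation}
Every flow that occurs below satisfies \eqref{F} with constants determined by the data.

Let $m$ be adapted to a player's noises. Her \emph{response} to $m$ under the strategy $v$ is the
solution, with $Y_\theta$ bounded, of
\begin{equation}\label{resp}
\left\{\begin{aligned}
dX_\theta&=b_\theta(t,X_\theta,m_\theta,v)\,dt+\sigma_\theta(t,X_\theta,m_\theta,v)\,dW^o,\\
dY_\theta&=-f_\theta(t,X_\theta,Y_\theta,Z_\theta,|Z^e_\theta|,m_\theta,v)\,dt
+Z_\theta\cdot dW^o+Z^e_\theta\cdot dW^e,\\
X_\theta(0)&=x_0,\qquad Y_\theta(T)=\Phi_\theta(X_\theta(T),m_\theta(T)).
\end{aligned}\right.
\end{equation}
Her cost is $J(v,m)=\Gamma(Y_\cdot(0))$. The generator satisfies \eqref{g} in $\bZ=(Z,Z^e)$, whatever
the dimension of $W^e$. So $|Y_\theta|\le K_0$ and $\|\bZ_\theta\|_{BMO}\le C$, and
$\sup_t|X_\theta|$ has bounded moments. By uniqueness, increasing $M$ does not change the response of an
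outer player, so we always take $M$ large enough to carry $m$.

\begin{lemma}\label{cont}
For a fixed player and strategy, the responses to $m_\theta$ in the model $\theta$ and to $m'_{\theta'}$
in the model $\theta'$ satisfy
\[
\E\Big[\sup|\delta X|+\sup|\delta Y|+\Big(\int_0^T|\delta\bZ|^2\Big)^{1/2}\Big]
\le C\big(d_\Theta(\theta,\theta')+\dd(m_\theta,m'_{\theta'})\big)^\alpha .
\]
This estimate uses only the first bound in \eqref{F}. In particular $\theta\mapsto Y_\theta(0)$ is
uniformly H\"older continuous, and
\begin{equation}\label{Jc}
|J(v,m)-J(v,m')|\le C\,\dd(m,m')^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ be the random variable whose mean is $\dd(m_\theta,m'_{\theta'})$. Both $\Delta$ and
$\sup_t\cW(m_\theta^{xv},m'^{\,xv}_{\theta'})$ have bounded moments. By interpolation, $\Delta$ and
$(\int\cW(m^{xv}_\theta,m'^{\,xv}_{\theta'})^2dt)^{1/2}$ have $L^q$ norms at most $C(\E\Delta)^\alpha$.
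Gronwall's lemma now bounds $\delta X$ in $L^q$. For the backward equation apply Lemma~\ref{stab}(ii) with
\[
|e|\le K\big(|\delta X|+\cW(m_\theta,m'_{\theta'})\big)+C(1+|\hat\bZ|^2)\,d_\Theta(\theta,\theta').
\qedhere
\]
\end{proof}

A \emph{population} is a jointly measurable family $v=(v^u)_{u\in(0,1]}$ of strategies, indexed by a
\emph{label} $u$. It is \emph{outer} if all its players are outer, with a common $M$. It is \emph{inner}
of size $N$ if $v^u$ is a strategy of the player $(N,\lceil Nu\rceil)$.
We solve \eqref{resp} for $v^U$ in the filtration enlarged initially by $U$. By Fubini's theorem and
uniqueness, almost every section is the response of $v^u$. Define
\[
\Psi_\theta(v,m)(t)=\Law\big(X_\theta(t),v^U(t),Y_\theta(t),Z_\theta(t)\,\big|\,B\big).
\]
Conditioning on $B$ means integrating out $U$ and $W$, so this process is progressive.
A \emph{profile} $(v^1,\dots,v^N)$ is an inner population in which $v^u$ depends only on
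$\lceil Nu\rceil$. For a profile, the equation $m=\Psi(v,m)$ is the system \eqref{sys}.

\begin{lemma}\label{fix}
Every population $v$ has a unique flow $m^v$ with $m^v=\Psi(v,m^v)$, and $m^v$ satisfies \eqref{F}.
For every flow $m$ adapted to the players' noises,
\begin{equation}\label{apost}
\dd(m^v,m)\le C\,\dd(\Psi(v,m),m)^\alpha .
\end{equation}
Changing the strategies on a set of labels of measure $p$ moves $m^v$ by at most $Cp^\alpha$.
\end{lemma}

\begin{proof}
Fix $\theta$. Since $\cW(\Law(X,v|B),\Law(X',v|B))\le\E[|X-X'|\,|B]$, Picard iteration gives a unique
solution $X^v$ of the forward equation with $m^{xv}=\Law(X^v,v|B)$. Its moments are bounded by the data.

Given $(Y,Z)$, let $\mathcal T(Y,Z)$ be the components $(Y,Z)$ of the solution of the backward equation
with state $X^v$ and measure $\Law(X^v,v,Y,Z|B)$. The bounds on this solution do not depend on the input.
For $t_k=kh$ put
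\[
N_k(Y,Z)=\Big\|\sup_{[t_k,T]}|Y|+\Big(\int_{t_k}^T|Z|^2\Big)^{1/2}\Big\|_q\quad(t_k<T),\qquad N_{T/h}=0 .
\]
Let $\delta$ be the difference of two inputs and $\delta'$ that of their images.
Lemma~\ref{stab}(ii) and Jensen's inequality give
\[
N_k(\delta')\le C\Big\|\int_{t_k}^T(|\delta Y|+|\delta Z|)\Big\|_q
\le C\sqrt h\,N_k(\delta)+CN_{k+1}(\delta).
\]
For $h$ small and $c$ large, $\mathcal T$ is therefore a $\frac12$-contraction for the norm
$\sum_kc^kN_k$. This gives existence, uniqueness and the first bound in \eqref{F}.

Now let $(X,Y,Z)$ be the response to $m_\theta$, and put $\eta=\dd(\Psi_\theta(v,m),m_\theta)$.
As in Lemma~\ref{cont}, $\|\sup|X^v-X|\|_q\le C\eta^\alpha$, and $\mathcal T$ moves $(Y,Z)$ by at most
$C\eta^\alpha$. So $(Y,Z)$ is within $2C\eta^\alpha$ of the fixed point. This proves \eqref{apost} for each
$\theta$ separately, using only the first bound in \eqref{F}.
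Apply it in the model $\theta$ to the process $m^v_{\theta'}$. Together with Lemma~\ref{cont}, this gives
the second bound in \eqref{F}. Finally, if $v'=v$ off a set of measure $p$, then
$\dd(\Psi(v',m^v),m^v)\le C\sqrt p$ by the Cauchy--Schwarz inequality, and \eqref{apost} applies.
\end{proof}

\begin{definition}\label{eq}
A profile $v$ is an \emph{$\ep$-Nash equilibrium} if $J(v^i,m^v)\le J(\tilde v^i,m^{\tilde v})+\ep$ for
every $i$ and every profile $\tilde v$ that differs from $v$ only in the $i$-th strategy.

Let $\Val(m)$ be the infimum of $J(\cdot,m)$ over the strategies of outer players, with any $M$.
An outer population $v$ is a \emph{mean-field $\ep$-equilibrium} if $J(v^u,m^v)\le\Val(m^v)+\ep$ for
almost every $u$.
\end{definition}

The second game does not involve $N$. In it each player's own noise is independent of the flow, and
$B$ is a signal that everybody observes but that does not drive the states.
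By \eqref{Jc}, $|\Val(m)-\Val(m')|\le C\,\dd(m,m')^\alpha$.

\section{Exchange of inner and outer players}\label{s4}

\subsection{An energy inequality}

Fix $D\ge1$ and $p>D/2+3$. Let $\cH=H^{-p}(\R^D)$ be the real Sobolev space, with norm $\|\cdot\|$ and
scalar product $(\cdot,\cdot)$. Since $H^p\subset C^3_b$, probability measures and their derivatives up to
order three are bounded in $\cH$. For a vector field $F\in C^\infty_b$ put
\[
T_F\nu=-\operatorname{div}(F\nu),\qquad Q_F\nu=\sum_{i,j}\partial_i\partial_j(F_iF_j\nu).
\]

\begin{lemma}\label{energy}
There are $l$ and $C$, depending only on $D$ and $p$, such that for $\nu\in H^{2-p}$,
\[
|(\nu,T_F\nu)|\le C\|F\|_{C^l}\|\nu\|^2,\qquad
\big|(\nu,Q_F\nu)+\|T_F\nu\|^2\big|\le C\|F\|^2_{C^l}\|\nu\|^2 .
\]
\end{lemma}

\begin{proof}
We use the following standard facts \cite{Ta}. Pseudodifferential operators of order zero are bounded on
$L^2$. The commutator of scalar operators of orders $0$ and $1$ has order $0$. All bounds involve finitely
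many seminorms of the symbols.

The operator $P=(1-\Delta)^{-p/2}T_F(1-\Delta)^{p/2}$ has order one and purely imaginary principal symbol.
Hence $S=P+P^*$ has order zero, which gives the first bound. Moreover, in $L^2$,
\[
\langle g,P^2g\rangle+\langle Pg,Pg\rangle=\langle Sg,Pg\rangle
=\tfrac12\big\langle g,([S,P]+S^2)g\big\rangle .
\]
The operator on the right has order zero and is quadratic in $F$.
Since $Q_F=T_F^2-T_{(F\cdot\nabla)F}$, the second bound follows.
\end{proof}

\subsection{The exchange theorem}

\begin{theorem}\label{exch}
There is a sequence $\delta_N\to0$, depending only on the data, with the following property.
Let $m$ be a flow adapted to $B^1,\dots,B^N$.
\begin{enumerate}
\item[\rm(i)] For every profile $v$ of size $N$ there is an outer population $\hat v$ with
\[
\dd\big(\Psi(\hat v,m),\Psi(v,m)\big)\le\delta_N,\qquad
\cW\Big(\Law\big(J(\hat v^U,m)\big),\frac1N\sum_i\delta_{J(v^i,m)}\Big)\le\delta_N .
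\]
\item[\rm(ii)] For every strategy $v$ of an outer player, using any number $M\ge N$ of blocks, there is an
inner population $\hat v$ of size $N$ with $\int_0^1|J(\hat v^u,m)-J(v,m)|\,du\le\delta_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{cont}, the maps $\theta\mapsto Y_\theta(0)$ and $\theta\mapsto\Psi_\theta$ have a common
modulus of continuity for all players and populations. It is therefore enough to fix a finite set
$\Theta_0\subset\Theta$ and to approximate the law of $(Y_\theta(0))_{\theta\in\Theta_0}$, and in case (i)
also $\Psi_\theta$ for $\theta\in\Theta_0$, uniformly in $(m,v)$ as $N\to\infty$.

We treat both cases together. In this proof $B=(B^1,\dots,B^N)$, $D=(n+1)|\Theta_0|$ and $N>D$.
There are three parameters: a small $\ep$, a truncation level $R$ and a time step $h$.
Constants $C$ may depend on $\Theta_0$, and constants $C_\ep$ also on $\ep$. Neither depends on
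$N,m,v,R,h$. By $o(1)$ we denote a quantity that vanishes when, with $\ep$ fixed, we take in turn
$\limsup_{h\to0}$, $\limsup_{R\to\infty}$, the supremum over $(m,v)$, and $N\to\infty$.

\medskip
\textbf{Step 1. The originals.}
In case (i) let $\Lambda=\{1,\dots,N\}$, with the uniform law $\ell$. In case (ii) let $(\Lambda,\ell)$ be
the Wiener space of $(W,B^{N+1},\dots,B^M)$. In both cases the given strategy and its response to $m$ are
measurable functions of $(t,\la,B)$, progressive in $B$ for each $\la\in\Lambda$. We mark them with a
superscript $\la$, and put $\Xi^\la=(X^\la_\theta,Y^\la_\theta)_{\theta\in\Theta_0}\in\R^D$.

Under $\ell\otimes\Pb$, let $a_0$ be the drift of $\Xi$ and $s_1$ its coefficient against the own noise.
Let $c_0\in\R^{D\times Nd}$ be its coefficient against the external blocks among $B^1,\dots,B^N$; in case
(i) the block $\la$ of $c_0^\la$ is zero. In case (i) put $s_0=s_1$. In case (ii) let $s_2$ be the
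coefficient against $B^{N+1},\dots,B^M$, and put
\[
s_0=\big(s_1,(s_2s_2^\top)^{1/2}\big)\in\R^{D\times(d+D)} .
\]
The square root has the same row norms as $s_2$. In particular its $X$-rows vanish, as do those of $c_0$.
In both cases the quadratic variation of $\Xi$ has density $s_0s_0^\top+c_0c_0^\top$.

Multiply all coefficients of $\Xi$ by $\mathbf 1\{|a_0|+|s_0|+|c_0|\le R\}$. The resulting process $\Xi_R$
tends to $\Xi$ in $L^2$, uniformly in time, as $R\to\infty$. Let $\tau^\la$ be its exit time from the
interior of
\[
\cD=\{|x_\theta|\le1/\ep,\ |y_\theta|\le K_0+1\ \text{for all }\theta\in\Theta_0\},
\]
with $\tau^\la=\infty$ if there is no exit, and let $\xi^\la=\Xi^\la_R(\cdot\wedge\tau^\la)$.
The coefficients of $\xi$ are $(a,s,c)=\chi\,(a_0,s_0,c_0)$, where $\chi^\la(t)\in\{0,1\}$.
They are bounded by $R$. Under $\ell\otimes\Pb$ the moment bounds give
\begin{equation}\label{trunc}
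\Pb(\tau\le T)+\E\int_0^T(1-\chi)\,dt\le C\ep^4+o(1).
\end{equation}
They also show that the $B$-adapted process
\[
H(t)=1+\int_\Lambda\big(|a^\la|+|s^\la|^2+|c^\la|^2\big)(t)\,\ell(d\la)
\]
satisfies $\E\int_0^TH\,dt\le C$.

\medskip
\textbf{Step 2. The follower.}
Let $G=\psi^2$ be a probability density on $\R^D$, with $\psi\ge0$ smooth and supported in the ball of
radius $\ep$. Let $\cD'$ be the $1$-neighbourhood of $\cD$. Add to $\Lambda$ an idle index $\partial$, with
$a,s,c,\chi$ equal to zero and a constant control, and put $\bar\ell=\ell+\delta_\partial$. Define
\[
g^\la(t,x)=(1-\ep^4)\,G(x-\xi^\la(t)),\qquad g^\partial=\frac{\ep^4}{|\cD'|},\qquad
\bar g=\int g^\la\,d\bar\ell,\qquad w^\la=\frac{g^\la}{\bar g}.
\]
Then $\rho_t(dx)=\mathbf 1_{\cD'}(x)\bar g(t,x)\,dx$ is a probability measure. Since $\bar g\ge g^\partial$,
the function $\sqrt{w^\la}$ and each of its $x$-derivatives are bounded by a constant $C_\ep$.
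For $\la\ne\partial$ it is supported in $\cD'$.

From $U$ we extract $\iota=\lceil NU\rceil$ and a sequence of uniform variables, all independent.
Define a noise $W'$ and a matrix $\Pi$ as follows.
\begin{itemize}
\item In case (i), $W'=W$ and $\Pi=0$.
\item In case (ii), $W'=\Pi B$ consists of $B^\iota$ followed by the first coordinates of
$B^{\iota+1},\dots,B^{\iota+D}$, with indices modulo $N$. Each coordinate of $B$ is selected by $\Pi$ with
probability at most $(D+1)/N$.
\end{itemize}
Draw $\zeta(0)$ with law $\rho_0$. At each time $t_k=kh<T$, use a fresh uniform variable to draw an index
$\la_k$ with law $w^\la(t_k,\zeta(t_k))\,\bar\ell(d\la)$. On $[t_k,t_{k+1})$ put $\la(t)=\la_k$, and let
$\la(T)$ be the last index. Writing $(\hat a,\hat s,\hat c,\hat\chi)(t)=(a,s,c,\chi)^{\la(t)}(t)$, set
\begin{equation}\label{follow}
\hat v(t)=v^{\la(t)}(t),\qquad d\zeta=\hat a\,dt+\hat s\,dW'+\hat c\,dB .
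\end{equation}
Then $\hat v$ is an outer population in case (i), and an inner population of size $N$ in case (ii).
In both cases the own noise is formed by the first $d$ coordinates of $W'$.

Given $B$ and $\iota$, the law of $\la(t)$ has density at most $C_\ep$ on $\Lambda$. Hence
\begin{equation}\label{dens}
\E\big[|\hat s|^2+|\hat c|^2\,\big|B\big]\le C_\ep H,\qquad
\E\big[|\hat c\,\Pi^\top|^2\,\big|B\big]\le C_\ep H/N .
\end{equation}

\medskip
\textbf{Step 3. Two approximate solutions of one equation.}
Define functions of $(t,x)$ by
\[
\bar a=\int a^\la w^\la d\ell,\qquad \bar c=\int c^\la w^\la d\ell,\qquad
\bar S=\int(ss^\top+cc^\top)^\la w^\la d\ell .
\]
Put $L\varphi=\bar a\cdot\nabla\varphi+\frac12\bar S:\nabla^2\varphi$ and
$M_j\varphi=\bar c_j\cdot\nabla\varphi$. Here $j$ runs over the $Nd$ scalar coordinates $B_j$ of $B$, and
$\bar c_j$ is the $j$-th column of $\bar c$. Let $\pi_t=\Law(\zeta(t)|B)$. We claim that
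$\nu=\pi-\rho$ satisfies, in $\cH$,
\begin{equation}\label{FP}
d\nu=(L^*\nu+e_0+r_0)\,dt+\sum_j(M_j^*\nu+e_j+r_j)\,dB_j,\qquad\nu_0=0,
\end{equation}
where
\begin{equation}\label{err}
\|e_0\|\le\frac{C_\ep H}{\sqrt N},\qquad\sum_{j\ge1}\|e_j\|^2\le\frac{C_\ep H}N,\qquad
\lim_{h\to0}\sup_t\E\sum_{j\ge0}\|r_j(t)\|^2=0 .
\end{equation}

Consider $\rho$ first. For $\varphi\in H^p$ put $\varphi_G(x)=\int\varphi(x+y)G(y)\,dy$.
Up to a constant, $\langle\rho_t,\varphi\rangle=(1-\ep^4)\int\varphi_G(\xi^\la(t))\,d\ell$.
Apply It\^o's formula and use $w^\la d\rho_t=g^\la dx$ for $\la\in\Lambda$. The drift is
$\langle\rho,L\varphi\rangle$, and the terms containing $c$ give
$\sum_j\langle\rho,M_j\varphi\rangle\,dB_j$. In case (ii) the remaining stochastic integrals vanish on
integration over $\ell$. In case (i) they equal
\[
\frac{1-\ep^4}N\sum_{i=1}^N\nabla\varphi_G(\xi^i)^\top s^i\,dB^i .
\]
The squared $\cH$-norms of these integrands add up to at most $CN^{-2}\sum_i|s^i|^2\le CH/N$.

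Next apply It\^o's formula to $\varphi(\zeta)$ and condition on $B$. Integrals against $W$ vanish, so
\begin{align*}
d\langle\pi,\varphi\rangle
={}&\E\Big[\hat a\cdot\nabla\varphi(\zeta)
+\tfrac12(\hat s\hat s^\top+\hat c\hat c^\top):\nabla^2\varphi(\zeta)\,\Big|B\Big]dt
+\E\big[\nabla\varphi(\zeta)^\top\hat c\,\big|B\big]dB\\
&+\E\big[(\hat s\,\Pi\,\hat c^\top):\nabla^2\varphi(\zeta)\,\big|B\big]dt
+\E\big[\nabla\varphi(\zeta)^\top\hat s\,\Pi\,\big|B\big]dB .
\end{align*}
By \eqref{dens}, the drift in the second line has $\cH$-norm at most $C_\ep H/\sqrt N$.
By the Cauchy--Schwarz inequality, the coefficient of $dB_j$ in that line has squared norm at most
\[
C\,\Pb(\Pi\text{ selects }j)\;\E\big[|(\hat s\Pi)_j|^2\,\big|B\big].
\]
These add up to at most $C_\ep H/N$.

In the first line, replace $\zeta(t)$ by $\zeta(t_k)$ and average over $\la_k$ with the weights
$w^\la(t_k,\zeta(t_k))$. Then replace $(t_k,\zeta(t_k))$ by $(t,\zeta(t))$. The result is
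$\langle\pi,L\varphi\rangle dt+\sum_j\langle\pi,M_j\varphi\rangle dB_j$. The two replacements change each
integrand by at most
\[
C_\ep(1+R^2)\,\|\varphi\|_{C^3}\Big(\E\big[|\zeta(t)-\zeta(t_k)|\,\big|B\big]
+\int|\xi^\la(t)-\xi^\la(t_k)|\,d\ell\Big).
\]
For fixed $R$ the bracket is $O(\sqrt h)$ in $L^2$. This proves \eqref{FP} and \eqref{err}.

\medskip
\textbf{Step 4. The index keeps its law.}
We have
\[
\bar S=\sum_j\bar c_j\bar c_j^\top
+\int w^\la\big[s^\la(s^\la)^\top+(c^\la-\bar c)(c^\la-\bar c)^\top\big]\,d\bar\ell .
\]
Thus $\bar S$ is a superposition of matrices $FF^\top$, where $F$ runs over the $\bar c_j$ and the columns of
$\sqrt{w^\la}\,s^\la$ and $\sqrt{w^\la}\,(c^\la-\bar c)$. The total of their squared $C^l$ norms is at most
$C_\ep H$, and $\|\bar a\|_{C^l}\le C_\ep H$. Since $M_j^*=T_{\bar c_j}$, Lemma~\ref{energy} gives
\[
2(\nu,L^*\nu)+\sum_j\|M_j^*\nu\|^2\le C_\ep H\|\nu\|^2 .
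\]
As $\nu$ is a difference of probability measures, we also have $\|\nu\|\le C$ and
$\sum_j\|M_j^*\nu\|^2\le C_\ep H$. By \eqref{FP} and \eqref{err}, the drift of $\|\nu\|^2$ is therefore at most
\[
C_\ep H\big(\|\nu\|^2+N^{-1/2}\big)+r,\qquad\text{where }\lim_{h\to0}\sup_t\E|r(t)|=0 .
\]
Multiplying by $\exp(-C_\ep\int_0^tH)$ and taking expectations gives
\[
\E\Big[\exp\Big(-C_\ep\int_0^tH\Big)\|\nu_t\|^2\Big]\le N^{-1/2}+\E\int_0^T|r|\,dt .
\]
For any $\gamma>0$ we have $\Pb(\int_0^TH>\gamma)\le C/\gamma$, and so
\[
\sup_t\E\|\nu_t\|^2\le\frac C\gamma+e^{C_\ep\gamma}\Big(N^{-1/2}+\E\int_0^T|r|\,dt\Big).
\]
Since $\gamma$ is arbitrary, $\sup_t\E\|\nu_t\|^2=o(1)$.

Given $B$, the density of $\la_k$ at $\la\in\Lambda$ is
\[
\langle\pi_{t_k},w^\la(t_k,\cdot)\rangle=1-\ep^4+\langle\nu_{t_k},w^\la(t_k,\cdot)\rangle ,
\]
and the last term is at most $C_\ep\|\nu_{t_k}\|$ in absolute value. Hence
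\begin{equation}\label{TV}
\sup_t\big\|\Law(\la(t),B)-\ell\otimes\Law(B)\big\|_{TV}\le C\ep^4+o(1).
\end{equation}

\medskip
\textbf{Step 5. The follower nearly solves \eqref{resp}.}
Let $\Omega_t=\{\la(t)\ne\partial,\ t<\tau^{\la(t)}\}$. By \eqref{trunc} and \eqref{TV},
\begin{equation}\label{good}
\sup_t\Pb(\Omega_t^c)+\E\int_0^T(1-\hat\chi)\,dt\le C\ep^4+o(1).
\end{equation}
If $\la_k\ne\partial$, then $|\zeta(t_k)-\xi^{\la_k}(t_k)|\le\ep$. The density of $\la_k$ is bounded by $C_\ep$.
So the increment of $\xi^{\la_k}$ over one step and the difference $\Xi_R^{\la_k}-\Xi^{\la_k}$ are $o(1)$
in $L^2$. Therefore
\begin{equation}\label{near}
\sup_t\E\big[\mathbf 1_{\Omega_t}|\zeta(t)-\Xi^{\la(t)}(t)|^2\big]\le C\ep^2+o(1).
\end{equation}
Also, $\zeta$ does not move during a step that starts outside $\cD'$. Hence
$\sup_t\operatorname{dist}(\zeta(t),\cD')$ is at most the largest oscillation of $\zeta$ over one step,
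which is $o(1)$ in every $L^q$.

Fix $\theta\in\Theta_0$. Let $(\hat X,\hat Y)$ be the corresponding components of $\zeta$, and let
$(X,Y,Z,Z^e)$ be the true response of $\hat v$ to $m_\theta$. The process $\hat X$ is driven by the own noise
alone, with coefficients $\hat\chi\,(b_\theta,\sigma_\theta)(t,X^{\la(t)}_\theta,m_\theta,\hat v)$.
These differ from $(b_\theta,\sigma_\theta)(t,\hat X,m_\theta,\hat v)$ by at most
\[
C\hat\chi\,|\zeta-\Xi^{\la(t)}|+C(1-\hat\chi)\Big(1+|\hat X|+\int|x|\,dm_\theta\Big).
\]
We have $\sup_t|\hat X|\le1/\ep+1+o(1)$ and $\E|\hat X(0)-x_0|^2\le C\ep^2$.
So \eqref{F}, \eqref{good}, \eqref{near} and Gronwall's lemma give
\[
\E\sup_t|X-\hat X|^2\le C\ep^2+o(1).
\]

Let $\hat Z$ and $\hat Z^e$ be the coefficients of $\hat Y$ against the follower's own and external noises.
They vanish when $\hat\chi=0$. When $\hat\chi=1$, they differ from those of the original only through
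the entries of $\hat c$ in the coordinates selected by $\Pi$, in the sense that
\[
|\hat Z-Z_\theta^{\la(t)}|+\big||\hat Z^e|-|Z_\theta^{e,\la(t)}|\big|\le3\,|\hat c\,\Pi^\top| .
\]
Here we used that $(s_2s_2^\top)^{1/2}$ has the row norms of $s_2$. The defect of $\hat Y$ thus satisfies
\[
|e|\le C\hat\chi\big(|X-\hat X|+|\zeta-\Xi^{\la(t)}|\big)+C(1-\hat\chi)(1+|\hat Y|)
+C(1+|\hat s|+|\hat c|)\,|\hat c\,\Pi^\top| .
\]
By \eqref{dens}, \eqref{good} and \eqref{near}, $\E\int_0^T|e|\,dt\le C\ep+o(1)$.
The original satisfies the terminal condition, so \eqref{good} and \eqref{near} at time $T$ give
$\|Y(T)-\hat Y(T)\|_0\le C\ep+o(1)$. Finally $\Pb(\sup|\hat Y|>K_0+3)=o(1)$.
Lemma~\ref{stab}(iii) now yields
\begin{equation}\label{close}
\Big\|\sup_t|Y-\hat Y|+\Big(\int_0^T|Z-\hat Z|^2\Big)^{1/2}\Big\|_0\le C\ep^\alpha+o(1).
\end{equation}

\medskip
\textbf{Step 6. Conclusion.}
Since $\zeta(0)$ has law $\rho_0$, it can be coupled with $\la\sim\ell$ so that
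$|\zeta(0)-\Xi^\la(0)|\le\ep$ with probability at least $1-\ep^4$. By \eqref{close} and boundedness,
the laws of $(Y_\theta(0))_{\theta\in\Theta_0}$ for $\hat v$ and for $v$ are within $C\ep^\alpha+o(1)$ in $\cW$.
In case (ii) the second law is a point mass.

For the flows in case (i), put $\Upsilon=(X,\hat v,Y,Z)$ and
$\Upsilon^\la=(X_\theta,v,Y_\theta,Z_\theta)^\la$. By \eqref{TV}, for each $t$ there is, on an extension of
the space, an index $\tilde\la(t)\sim\ell$ that is independent of $B$ and equals $\la(t)$ with probability
$1-C\ep^4-o(1)$. Given $B$, the law of $\Upsilon^{\tilde\la(t)}(t)$ is $\Psi_\theta(v,m)(t)$.
Let $\Delta(t)$ be its distance from $\Upsilon(t)$. Step 5 gives
$\int_0^T\|\Delta(t)\|_0\,dt\le C\ep^\alpha+o(1)$. Both tuples come from true responses, so
$\int_0^T\E\Delta(t)^2dt\le C$. By the Cauchy--Schwarz inequality,
$\int_0^T\E\Delta(t)\,dt\le C\ep^{\alpha/2}+o(1)$. The same argument applies to the states at time $T$.
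Since $\ep$ is arbitrary, the theorem follows.
\end{proof}

\section{Necessary and sufficient conditions for a mean-field limit}\label{s5}

We begin with the main result.

\begin{theorem}\label{main}
Under Assumption~\ref{A1} there is a sequence $\delta_N\to0$, depending only on the data, such that the
following holds for every $\ep\ge0$.
\begin{enumerate}
\item[\rm(i)] For every $\ep$-Nash equilibrium $v$ of the $N$-player game there is a mean-field
$(\ep+\delta_N)$-equilibrium $\bar v$ with $\dd(m^v,m^{\bar v})\le\delta_N$.
\item[\rm(ii)] For every mean-field $\ep$-equilibrium $\bar v$ there are $\ep_N$-Nash equilibria $v_N$ of the
$N$-player games with $\ep_N\to\ep$ and $\dd(m^{v_N},m^{\bar v})\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Val^i(m)$ be the infimum of $J(\cdot,m)$ over the strategies of the inner player $(N,i)$.
By Lemma~\ref{fix}, one player moves the flow by at most $CN^{-\alpha}$. So by \eqref{Jc}, the most that
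player $i$ can gain by deviating from a profile $v$ is
\begin{equation}\label{gain}
J(v^i,m^v)-\Val^i(m^v)+O(N^{-\alpha}).
\end{equation}

(i) Put $m=m^v$, and for the moment let $\delta_N$ be the sequence of Theorem~\ref{exch}.
Part (ii) of that theorem, applied to nearly optimal outer strategies, gives
\[
\frac1N\sum_i\big(\Val^i(m)-\Val(m)\big)^+\le\delta_N .
\]
With \eqref{gain} it follows that
\[
\frac1N\sum_i\big(J(v^i,m)-\Val(m)-\ep\big)^+\le\delta_N+CN^{-\alpha}.
\]
Part (i) of the same theorem now gives an outer population $\hat v$ with
$\dd(\Psi(\hat v,m),m)\le\delta_N$ and
\[
\int_0^1\big(J(\hat v^u,m)-\Val(m)-\ep\big)^+du\le\eta_N:=2\delta_N+CN^{-\alpha}.
\]
The labels at which the integrand exceeds $\sqrt{\eta_N}$ have measure at most $\sqrt{\eta_N}$.
Give them all one $\sqrt{\eta_N}$-optimal strategy, and call the new population $\bar v$.
Then $J(\bar v^u,m)\le\Val(m)+\ep+\sqrt{\eta_N}$ for almost every $u$.
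By Lemma~\ref{fix}, $\dd(m^{\bar v},m)\le C\eta_N^\alpha$. By \eqref{Jc} we may replace $m$ by $m^{\bar v}$
at a further cost of the same form. Enlarging $\delta_N$ completes the proof of (i).

(ii) Let $\bar v$ use the blocks $B^1,\dots,B^M$, put $m=m^{\bar v}$, and let $N>M$.
Draw independent uniform labels $u_i$. A player $i>M$ uses $\bar v^{u_i}$ with $B^i$ in place of $W$.
A player $i\le M$ uses a strategy whose cost against $m$ is at most $\Val^i(m)+1/N$.
Call this profile $v_N$.

Given $B^1,\dots,B^M$, the responses to $m$ of the players $i>M$ are independent, with law $m_\theta(t)$
at time $t$. The first $M$ players contribute $O(M/N)$ to $\dd$. By the law of large numbers in $\cW$ and
dominated convergence, $\dd(\Psi_\theta(v_N,m),m_\theta)\to0$ in mean over the labels, for each $\theta$.
By equicontinuity the same holds for the supremum over $\theta$. We can thus fix the labels so that
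$\dd(\Psi(v_N,m),m)\to0$ and $J(\bar v^{u_i},m)\le\Val(m)+\ep$ for all $i>M$.
By \eqref{apost}, $\dd(m^{v_N},m)\to0$.

For $i>M$ the block $B^i$ is independent of $m$. After renaming the noises, every strategy of the player
$(N,i)$ is then a strategy of an outer player. Hence $\Val^i(m)\ge\Val(m)$.
So every player satisfies $J(v_N^i,m)\le\Val^i(m)+\ep+1/N$. We conclude by \eqref{Jc} and \eqref{gain}.
\end{proof}

Fix a dense sequence $(\theta_l)$ in $\Theta$. The \emph{outcome} of a population $v$ is the law of the
state marginals of $(m^v_{\theta_l})_l$ on $C([0,T];\cP(\R^n))^{\mathbb N}$.
Let $\cL$ be the set of weak limits of outcomes of mean-field $\ep_k$-equilibria with $\ep_k\to0$.

\begin{corollary}\label{limits}
Let $N_k\to\infty$ and $\ep_k\to0$. Any sequence of outcomes of $\ep_k$-Nash equilibria of the $N_k$-player
games is tight, and its limit points lie in $\cL$. Conversely, every element of $\cL$ is the limit, as
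$N\to\infty$, of outcomes of $\ep_N$-Nash equilibria with $\ep_N\to0$.
\end{corollary}

\begin{proof}
The state marginals of every $m^v$ satisfy $\E\,\cW(m^x_\theta(t),m^x_\theta(s))^4\le C|t-s|^2$ and
$\E\sup_t\int|x|^2dm^x_\theta(t)\le C$. So the set of all outcomes is tight.
If two sequences of flows satisfy $\dd(m_k,m_k')\to0$, every joint limit of their state marginals lies on
the diagonal, because the paths are continuous. Now apply Theorem~\ref{main}, with a diagonal argument for
the converse.
\end{proof}

From here on the interaction is through the states, as in \cite{HWZ}.

\begin{assumption}\label{A2}
The coefficients depend on $m$ only through $m^x$.
\end{assumption}

Under Assumption~\ref{A2} we identify a flow with its state marginals and compute $\dd$ from these.
Lemmas~\ref{cont} and~\ref{fix} remain true, with the same proofs. Let $\cL_{\rm det}$ be the set of
deterministic flows whose point masses belong to $\cL$. Such flows extend from $(\theta_l)$ to $\Theta$
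by continuity.

\begin{theorem}\label{exist}
Under Assumptions~\ref{A1} and~\ref{A2}, $\cL_{\rm det}$ is not empty. In particular, the $N$-player games
have $\ep_N$-Nash equilibria with $\ep_N\to0$.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the set of maps $\mu:\Theta\times[0,T]\to\cP(\R^n)$ with
\[
\int|x|^2d\mu_\theta(t)\le ce^{ct},\quad
\cW(\mu_\theta(t),\mu_{\theta'}(t))\le e^{ct}d_\Theta(\theta,\theta'),\quad
\cW(\mu_\theta(t),\mu_\theta(s))\le c'|t-s|^{1/2}.
\]
It is convex, and it is compact for the uniform Kantorovich--Rubinstein norm.
For an outer strategy $v$, let $F_v(\mu)$ be the family of unconditional laws of the states of its response
to $\mu$. Choose $c$ large and then $c'$ large. By Gronwall's lemma, every $F_v$ then maps $\mathcal K$
continuously into itself.

Fix $\ep>0$. By \eqref{Jc} there are a finite open cover $(O_l)$ of $\mathcal K$ and strategies $v_l$ with
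$J(v_l,\mu)\le\Val(\mu)+\ep$ on $O_l$. Let $(p_l)$ be a partition of unity subordinate to this cover.
Schauder's theorem gives $\mu\in\mathcal K$ with $\mu=\sum_lp_l(\mu)F_{v_l}(\mu)$.

Assign $v_l$ to a set of labels of measure $p_l(\mu)$. Split this set into $k$ equal parts, and let the parts
run $v_l$ on disjoint sets of blocks. Their costs against $\mu$ do not change, and their conditional laws
given $B$ are independent with mean $F_{v_l}(\mu)$. For the resulting population $\bar v_k$, the law of large
numbers and equicontinuity give $\dd(\Psi(\bar v_k,\mu),\mu)\to0$. By \eqref{apost} and \eqref{Jc}, for large
$k$ it is a mean-field $2\ep$-equilibrium with $\dd(m^{\bar v_k},\mu)\le\ep$.
Let $\ep\to0$ and use the compactness of $\mathcal K$.
\end{proof}

It remains to compare $\cL_{\rm det}$ with the usual mean-field game. Call an outer strategy or population
\emph{classical} if it uses no block of $B$. A classical population has a deterministic flow.
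For deterministic $\mu$, let $\Val_0(\mu)$ be the infimum of $J(\cdot,\mu)$ over classical strategies.
A \emph{classical $\ep$-equilibrium} is a classical population with $J(v^u,m^v)\le\Val_0(m^v)+\ep$ for almost
every $u$. Let $\cL_{\rm cl}$ be the set of limits of their flows as $\ep\to0$.

\begin{assumption}\label{A3}
The functional $\Gamma$ is nondecreasing and $f$ does not depend on $r$. There is a unit vector
$\bar z\in\R^d$ such that, for every $\eta>0$, some $C_\eta$ satisfies
\[
f_\theta(t,x,y,c\bar z,m,v)\le C_\eta(1+|y|)+\eta c^2
\]
for all $c\in\R$ and all values of the other arguments.
\end{assumption}

Under this assumption a player can produce her lotteries from short bursts of her own noise.
Randomizing with a short piece of Brownian motion is a known device; see \cite{Pf}, and \cite{IZ2} for the
convexity of attainable sets in the Lipschitz case.

\begin{lemma}\label{burst}
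Let Assumptions~\ref{A1}--\ref{A3} hold, let $\mu$ be a deterministic flow and let $v$ be an outer population.
There are classical populations $v_h$, which can be realized on the same space as $v$, whose responses to
$\mu$ satisfy, as $h\to0$,
\[
\E\sup_t|X^h_\theta-X_\theta|\to0\ \text{ for each }\theta,\qquad
\E\big(\Gamma(Y^h_\cdot(0))-\Gamma(Y_\cdot(0))\big)^+\to0 .
\]
In particular $\Val_0(\mu)=\Val(\mu)$.
\end{lemma}

\begin{proof}
Let $\beta^1,\dots,\beta^p$ be the scalar coordinates of the blocks used by $v$. Let $h<1$ divide $T$ and put
$t_k=kh$. Cut $[t_k,t_k+h^2)$ into equal intervals $I_{k,l}$, $l\le p$, with left ends $t_{k,l}$.
Their union $I$ over $k$ and $l$ has measure $Th$. Let $W^h$ have the same increments as $W$, except that on
$I_{k,l}$ its component along $\bar z$ is given by
\[
\bar z\cdot\big(W^h(t_{k,l}+s)-W^h(t_{k,l})\big)=\sqrt{h/p}\,\big(\beta^l(t_k+ps/h)-\beta^l(t_k)\big).
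\]
Then $W^h$ is a Brownian motion, independent of $U^h=(U,\int_0^\cdot\mathbf 1_I\,\bar z\cdot dW)$.
We code $U^h$ by a uniform variable and use it as the new label. At the times $t\notin I$ and $t=t_k$, the
filtration of $(U^h,W^h)$ contains that of $(U,W,\beta)$. So the control $v_h$ that equals $v$ off $I$ and a
constant on $I$ is a classical population, with own noise $W^h$.

Fix $\theta$ and let $(X,Y,Z,Z^e)$ be the response of $v$. Let $Z_k^e$ be the average of $Z^e$ over
$[t_{k-1},t_k]$, with $Z_0^e=0$. Put $\hat H=\sqrt{p/h}\,(Z^e_k)_l$ on $I_{k,l}$ and $\hat H=0$ off $I$.
With $b,\sigma,f$ evaluated along the response of $v$, define
\[
\hat X=x_0+\int_0^\cdot\mathbf 1_{I^c}(b\,dt+\sigma\,dW^h),\qquad
\hat Y=Y(0)+\int_0^\cdot\mathbf 1_{I^c}(-f\,dt+Z\cdot dW^h)+\int_0^\cdot\hat H\,\bar z\cdot dW^h .
\]
At the grid points, the last integral equals the integral of the step process $(Z_k^e)$ against $\beta$.
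Its oscillation over one step is at most the sum of the oscillations of the $p$ coordinate integrals.
The step process tends to $Z^e$ in $L^2(dt\otimes\Pb)$. Hence $(\hat X,\hat Y)\to(X,Y)$ in $L^2$, uniformly
in time. Gronwall's lemma then gives $X^h\to X$ in the same sense.

Consider the defect of $\hat Y$ in the BSDE of $v_h$. Off $I$ we have
$|e|\le K(|X^h-X|+|\hat Y-Y|)$. On $I$ we have $e=-f_\theta(t,X^h,\hat Y,\hat H\bar z,\mu,v_h)$, so that
$e^-\le C_\eta(1+|\hat Y|)+\eta\hat H^2$. Since $\int\hat H^2dt\le\int|Z^e|^2dt$ and $\eta$ is arbitrary,
$\E\int_0^Te^-dt\to0$. By Lemma~\ref{stab}(iii), $(Y^h_\theta(0)-Y_\theta(0))^+\to0$ in probability.
By equicontinuity this is uniform in $\theta$, and $\Gamma$ is Lipschitz and nondecreasing.
For the last assertion, apply the result to a single strategy and pick a good label.
\end{proof}

\begin{theorem}\label{crit}
\begin{enumerate}
\item[\rm(i)] Under Assumptions~\ref{A1}--\ref{A3}, every classical $\ep$-equilibrium is a mean-field
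$\ep$-equilibrium, and $\cL_{\rm det}=\cL_{\rm cl}$.
\item[\rm(ii)] Let $A$ be a symmetric $d\times d$ matrix. Consider all data satisfying Assumptions~\ref{A1}
and~\ref{A2}, with $\Gamma$ nondecreasing and $f_\theta=\frac12z^\top Az+f^0_\theta$, where $f^0$ is uniformly
Lipschitz in $z$ and independent of $r$. Then $\cL_{\rm det}=\cL_{\rm cl}$ for all such data if and only if $A$
is not positive definite. If $A$ is positive definite, there are data with two models and $f^0=0$ for which
the two sets are nonempty and disjoint.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first assertion follows from $\Val_0=\Val$. It implies $\cL_{\rm cl}\subset\cL_{\rm det}$.

Conversely, let $v_k$ be mean-field $\ep_k$-equilibria, with $\ep_k\to0$, whose outcomes tend to the point
mass at $\mu$. By uniform integrability and equicontinuity, $\dd(m^{v_k},\mu)\to0$.
By Lemma~\ref{cont}, the unconditional state laws of the responses of $v_k$ to $\mu$ tend to $\mu$, and
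$\operatorname{ess\,sup}_uJ(v_k^u,\mu)\to\Val(\mu)$. Lemma~\ref{burst} then gives classical populations
$\hat v_k$ with
\[
\dd(\Psi(\hat v_k,\mu),\mu)\to0,\qquad\int_0^1\big(J(\hat v_k^u,\mu)-\Val_0(\mu)\big)\,du\to0 .
\]
As in the proof of Theorem~\ref{main}(i), give a nearly optimal classical strategy to the few labels whose
excess cost is not small. Lemma~\ref{fix} and \eqref{Jc} show that $\mu\in\cL_{\rm cl}$.

(ii) If $A$ is not positive definite, choose a unit vector with $\bar z^\top A\bar z\le0$.
Then Assumption~\ref{A3} holds and (i) applies. If $A$ is positive definite, take the data of
Example~\ref{ex1}. There $\cL_{\rm cl}$ contains the flow of the control $v\equiv p^*$, and all its elements
have terminal mean $p^*$. By Theorem~\ref{exist} and Corollary~\ref{limits}, $\cL_{\rm det}$ is nonempty and all
its elements have terminal mean $2/3<p^*$.
\end{proof}

\end{document}
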